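# M-Convex Functions on Jump Systems in Two Variables: Graph Factors, Pfaffians, and Horn's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every M-convex function on a finite constant-parity jump system in $\mathbf Z_+^2$ is shown to be the minimum weight function of the factors of a graph with two terminals, all other vertices having degree one. The corresponding statement is false in three variables. The integer boundary values of M-convex functions on a triangle are characterized by a Littlewood–Richardson condition. The same condition determines, over any discrete valuation ring, the possible Smith normal forms of nonsingular matrices $A$, $P$ and $P^{\top}AP$ with $A$ alternating.

**Keywords:** jump system, graph factor, discrete convex function, Pfaffian, Smith normal form, hive

## 1 Introduction

Murota [14] introduced M-convex functions on constant-parity jump systems to explain the results of Apollonio and Sebő [1] on minsquare factors. His examples come from minimum weight factors of a graph and from skew-symmetric matrices. He proved that the minimum of an M-convex function over the points with component sum $k$ is convex in $k$. Suppose now that the components are divided into two parts and that the sum is prescribed on each part. The optimal values then form a table. This table is an M-convex function in two variables [13], and it need not be extensible to a convex function.

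This paper asks whether the abstract framework produces any table that graphs do not, and which convex sequences can occur together in one table.

For constant-sum systems there is a well-known precedent. The M-concave functions on a triangle in $\mathbf Z^3$ are the hives of Knutson and Tao [11]. They describe the Smith normal forms of $X$, $Y$ and $XY$ [6], [10], and they are the tropicalizations of stable ternary forms [17], [3]. Related functions are represented by planar flows in [4]. For constant-parity systems, representability by graphs has been studied in the unweighted $\{0,1\}$-valued case, where it fails in six variables [9]. The action $A\mapsto P^\top AP$ on $p$-adic alternating matrices has been expressed by Hall–Littlewood polynomials by Shen and Van Peski [16], who ask about the combinatorics and positivity of the resulting coefficients.

We prove the following.

1. Every M-convex function on a finite subset of $\mathbf Z_+^2$ arises from factors of a graph with two terminals (Theorem 3.1). This fails in three variables (Example 3.1).
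2. If the function is integer-valued and vanishes at the origin, it also arises from Pfaffians over any discretely valued field (Theorem 4.1).
3. Let $\alpha,\beta,\gamma$ be partitions of lengths $n,n,2n$. They are the boundary slopes of an M-convex function on a triangle if and only if the Schur function $s_{\beta\cup\beta}$ occurs in $s_\gamma^2s_{\alpha\cup\alpha}$. This holds if and only if there are an alternating matrix $A$ and a matrix $P$ such that $A$, $P$, $P^\top AP$ have Smith normal forms of types $\alpha\cup\alpha$, $\gamma$, $\beta\cup\beta$ (Theorem 5.1).

The third result rests on the first two and on an integrality theorem (Theorem 5.4). Two technical proofs are deferred to Section 6.

## 2 Exchange Axioms in Two Variables

For $x,y\in\mathbf Z^V$, an *$(x,y)$-increment* is a signed unit vector $s$ with $\|x+s-y\|_1=\|x-y\|_1-1$. Let $J\subseteq \mathbf Z^V$ be nonempty, and extend $f:J\to\mathbf R$ by $+\infty$ outside $J$. The function $f$ is *M-convex* if it satisfies

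**(M-EXC)** For $x,y\in J$ and every $(x,y)$-increment $s$ there is an $(x+s,y)$-increment $t$ with
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The domains of such functions are the *constant-parity jump systems*. Restriction to a box and reflection of a coordinate preserve M-convexity. We use three known facts.

**(F1)** A function on a constant-parity jump system is M-convex if, for all $x,y\in J$ with $\|x-y\|_1=4$, the above inequality holds for some $s$ and $t$ [14, Theorem 2.3].

**(F2)** The minimizers of the sum of an M-convex function and a linear function, if any, form a constant-parity jump system [14, Proposition 3.4].

**(F3)** The infimal convolution of two M-convex functions is M-convex. So is the *aggregation* of an M-convex function, that is, its minimum subject to prescribed sums on the parts of a partition of $V$. In both cases the value $-\infty$ is assumed not to occur [13].

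Let $V=\{1,2\}$, with unit vectors $e_1,e_2$. The *long roots* are $(\pm2,0)$ and $(0,\pm2)$, and the *short roots* are $(\pm1,\pm1)$. For a long root $r$ and a short root $r'$ with $\langle r,r'\rangle>0$, (M-EXC) gives the *rhombus inequality*

**(R)** $\quad f(x)+f(x+r+r')\ge f(x+r)+f(x+r')$.

Let $L=\{x\in\mathbf Z^2\mid x_1+x_2\text{ is odd}\}$. It consists of two *classes* modulo $2\mathbf Z^2$. For $f:L\to\mathbf R$ put
$$D_\pm f(x)=f(x+(1,\pm1))+f(x-(1,\pm1))-2f(x),\qquad \kappa_f(x)=\min(D_+f(x),D_-f(x)).$$
We call $x$ a *hole* if $\kappa_f(x)<0$. A function with a hole has no convex extension.

**Lemma 2.1** *Let $f:L\to\mathbf R$ be M-convex.*

*(1) At a hole $x$ we have $D_+f(x)=D_-f(x)$.*

*(2) No two holes differ by a short root.*

*(3) Put $g=f+\min(\kappa_f,0)$ on one class and $g=f$ on the other. Then $g$ satisfies (R).*

(Proof) (1) By (M-EXC), $D_+f\ge\min(0,D_-f)$ and $D_-f\ge\min(0,D_+f)$.

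(2) Let $r',r''$ be perpendicular short roots. By (R),
$$f(x\mp r'')+f(x+r'\pm r'')\ge f(x)+f(x+r').$$
Hence the second differences along $r''$ at $x$ and at $x+r'$ have a nonnegative sum. By (1), these points are not both holes.

(3) Let $x$ be in the first class, and let $r=r'+r''$ be a long root, with $r',r''$ short. The rhombus inequalities involving both $x$ and $x+r$ say that $a\le f(x+r)-f(x)\le b$, where
$$\begin{aligned}
a&=\max[f(x+r'')-f(x-r'),\ f(x+r')-f(x-r'')],\\
b&=\min[f(x+r+r')-f(x+r'),\ f(x+r+r'')-f(x+r'')].
\end{aligned}$$
Every rhombus inequality is of this form, and $a,b$ depend only on the second class. Put $f^*=f+\kappa_f$ and $\sigma=f(x+r')+f(x+r'')$. Then
$$f^*(x)=\sigma-a-f(x),\qquad f^*(x+r)=\sigma+b-f(x+r).$$
Thus $f^*(x+r)-f^*(x)$ lies in $[a,b]$, and so does the corresponding difference of $\min(f,f^*)$. ■

An M-convex function $f$ on a finite set $J\subseteq L$ can be extended to $L$ by
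$$f_K(x)=\min\{f(y)+K\|x-y\|_1\mid y\in J\}.$$
For $K>0$ this is M-convex by (F3), since $K\|\cdot\|_1$ is M-convex on the points of even sum [14, Example 2.1]. For all large $K$ we have
$$f_K=Kd+\hat f, \tag{2.1}$$
where $d(x)$ is the $\ell_1$-distance from $x$ to $J$, and $\hat f(x)$ is the minimum of $f$ over the points of $J$ nearest to $x$.

## 3 Representation by Graph Factors

Let $G=(V\cup U,E)$ be an undirected graph with edge weights $w$. The vertices in $V$ are *terminals* and those in $U$ are *inner*. A *factor* is a set $F\subseteq E$ in which every inner vertex has degree one. We write $\deg F\in\mathbf Z^V$ for its degrees at the terminals and define
$$f_G(x)=\min\{w(F)\mid F\text{ is a factor},\ \deg F=x\}.$$
This is the function of [14, Example 2.2] with the components in $U$ fixed, so it is M-convex if a factor exists. A factor is *rigid* if no other factor has the same edges at the terminals.

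**Theorem 3.1** *Let $f$ be an M-convex function on $J\subseteq\{0,\dots,N\}^2$, where $N\ge1$. Then $f=f_G$ for a simple graph $G$ with two nonadjacent terminals and with the following properties.*

*(1) $G$ has $O(N^2)$ vertices and edges, and its inner vertices induce a bipartite graph.*

*(2) The weights are integers if $f$ is integer-valued.*

*(3) For each $x\in J$ the minimum defining $f_G(x)$ is attained by a rigid factor.*

We may take $N$ odd. Put $R=\{0,\dots,N\}^2\setminus\{(0,0)\}$, $\Omega=R\cap L$ and $U=R\setminus L$. The points of $\Omega$ are called *sites*. We first treat $J=\Omega$.

A *block* is a set $\{a,a+1\}\times\{b,b+1\}$. The edges of a graph $G_0$ on $\{1,2\}\cup U$ are given by the following *tiles*.

- A block contained in $R$ joins its two points in $U$.
- A pair $\{z-e_1,z\}$, with $z\in U$ in the top or bottom row, joins $z$ to terminal 1.
- A pair $\{z-e_2,z\}$, with $z\in U$ in the left or right column, joins $z$ to terminal 2.

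Tiles of the last two kinds are *boundary tiles*. There are $N$ of each kind.

The weight of a tile is minus the sum of $f$ over its sites. We add an isolated edge of weight $\sum_{x\in\Omega}f(x)$ between two further inner vertices. It belongs to every factor and is not mentioned again. The weight of a factor $F$ is then
$$\mathrm{cost}_f(F)=\sum_{x\in\Omega}m_F(x)f(x),\qquad m_F(x)=1-\#\{\text{tiles of }F\text{ containing }x\}.$$
Multiplicities of this form are taken from Speyer's solution of the octahedron recurrence [18].

Each tile contains equally many points of $U$ and of $\Omega$. The sum of the former minus the sum of the latter is $0$, $e_1$ or $e_2$, according to the kind of the tile. Moreover $|\Omega|=|U|+1$, and the points of $\Omega$ and of $U$ have the same sum, since the full square can be partitioned into blocks. Therefore
$$\sum_{x\in\Omega}m_F(x)=1,\qquad \sum_{x\in\Omega}m_F(x)\,x=\deg F. \tag{3.1}$$
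In particular $\deg F\in\Omega$.

For $c\in\Omega$ let $\ell_c(F)$ be the sum of $m_F$ over the sites that are not in the class of $c$. By (3.1), $\ell_c(F)$ is even if and only if $\deg F$ is in the class of $c$. Also $\ell_{c'}(F)=1-\ell_c(F)$ if $c'$ is in the other class.

We next define a factor $F_c$ for each site $c$. Suppose that $c_1$ is odd; otherwise interchange the coordinates. Let
$$Q_1=c+\{(i,j)\mid i\ge1,\ j\ge0\},$$
and let $Q_2,Q_3,Q_4$ be its images under successive counterclockwise quarter turns about $c$. These four sets partition $\mathbf Z^2\setminus\{c\}$. Each has a unique partition into blocks, which we call *pinwheel blocks*.

Pinwheel blocks are cut by the boundary of the square only along the top in $Q_2$, along the left and the bottom in $Q_3$, and along the right in $Q_4$. Their nonempty intersections with $R$ are tiles, and these tiles form $F_c$. The case $N=5$, $c=(3,2)$ is shown below, with boundary tiles in lower case.

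```
a a b b C C
D D E E C C
D D E E G G
h K K * G G
h K K P P s
. t t P P s
```

The tiles of $F_c$ partition $R\setminus\{c\}$. Hence $\deg F_c=c$, $\ell_c(F_c)=0$ and $\mathrm{cost}_f(F_c)=f(c)$.

**Lemma 3.2** *The factor $F_c$ is rigid. If $g:L\to\mathbf R$ satisfies (R), then every factor $F$ of $G_0$ with $\deg F=c$ satisfies*
$$\mathrm{cost}_g(F)\ge g(c)+\tfrac12\,\ell_c(F)\,\kappa_g(c).$$

(Proof) See Section 6.1. ■

**Proposition 3.3** *Theorem 3.1 holds for $J=\Omega$.*

(Proof) Extend $f$ to $L$ by (2.1) with $K$ large, and let $H$ be the set of holes in $\Omega$. A site on the boundary of the square is not a hole, since it has a diagonal neighbor outside the square. Thus $H$ is determined by the values on $\Omega$, and each $h\in H$ lies in exactly four tiles.

These tiles are the edges joining $h+\sigma e_1$ to $h+\tau e_2$, for $\sigma,\tau=\pm1$. By Lemma 2.1(1) their weights can be written as $a_\sigma+b_\tau$, where $a_\sigma,b_\tau$ are fixed integer combinations of the four weights. Replace the four edges by new inner vertices $h',h''$ and the following edges:

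- $h'h''$, of weight $0$;
- an edge from $h+\sigma e_1$ to $h'$, of weight $a_\sigma$, for each $\sigma$;
- an edge from $h+\tau e_2$ to $h''$, of weight $b_\tau$, for each $\tau$.

By Lemma 2.1(2) this can be done for all $h\in H$ independently. Let $G$ be the resulting graph. It has properties (1) and (2).

The factors of $G$ correspond bijectively, with the same weights and degrees, to the factors of $G_0$ with $m_F\ge0$ on $H$. We identify them. Each $F_c$ is among them, so it remains to prove
$$\mathrm{cost}_f(F)\ge f(c)\qquad (c=\deg F) \tag{3.2}$$
for every factor $F$ of $G$. Write $\ell=\ell_c(F)$, which is even, and $\kappa=\kappa_f(c)$. If $\ell\kappa\ge0$, then (3.2) follows from Lemma 3.2.

Claim 1: (3.2) holds if $\ell\ge0$.

We may assume $\ell\ge2$ and $\kappa<0$. Take $g$ as in Lemma 2.1(3), modified on the class of $c$. Then $g\le f$, with equality except at holes, and therefore $\mathrm{cost}_f(F)\ge\mathrm{cost}_g(F)$. Since $g(c)=f(c)+\kappa$ and $\kappa_g(c)=-\kappa$, Lemma 3.2 gives
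$$\mathrm{cost}_g(F)\ge f(c)+\kappa-\tfrac12\ell\kappa\ge f(c).$$

Claim 2: (3.2) holds if $\ell<0$.

We may assume $\kappa>0$. In $G$, the set $F\triangle F_c$ splits into alternating cycles and alternating paths between terminals, each of which can be switched separately. A block contains one site of each class. It follows from (3.1) that $\ell_c$ is a constant plus a contribution $\pm\frac12$ from each boundary tile. Switching a path therefore changes $\ell_c$ by $0$ or $\pm1$, and switching a cycle does not change it.

Consequently some path $W$ has $\ell_c(F_c\triangle W)=-1$ and $\ell_c(F\triangle W)=\ell+1\le-1$. The degrees of these two factors are $c+r$ and $c-r$, where $\|r\|_1\le2$. They are not in the class of $c$, so $r$ is a short root. Since $\ell_{c\pm r}=1-\ell_c$, Claim 1 applies to both factors. Hence
$$\mathrm{cost}_f(F)+f(c)\ge f(c+r)+f(c-r)\ge 2f(c).\qquad ■$$

(Proof of Theorem 3.1) Suppose first that $J\subseteq\Omega$. Apply Proposition 3.3 to the restriction of $f_K=Kd+\hat f$ to $\Omega$. For all large $K$ the set $H$, and hence the graph, is the same, and the weights have the form $Kw_1+w_0$. Thus the lexicographic minimum of $(w_1(F),w_0(F))$ over the factors of degree $x$ is $(d(x),\hat f(x))$, and it is attained by $F_x$. In particular the minimum of $w_1$ over all factors is $0$.

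The factors are the integer solutions of
$$\xi\ge0,\qquad \xi(\delta(z))=1\quad(z\text{ inner}),$$
where $\delta(z)$ is the set of edges at $z$. This system is totally unimodular, because the inner vertices induce a bipartite graph. By complementary slackness there is an edge set $E'$ such that a factor has $w_1(F)=0$ if and only if $F\subseteq E'$. The subgraph with edge set $E'$ and weights $w_0$ is as required.

If the points of $J$ have even sum, first represent $f(N-x_1,x_2)$. The graph obtained has $k\le N$ edges at terminal 1. Subdivide each of them by an inner vertex, leaving its weight on the half away from the terminal. Attach $N-k$ pendant inner vertices to terminal 1 by edges of weight $0$. This replaces the degree $x_1$ by $N-x_1$ and preserves (1), (2) and (3). ■

**Example 3.1** Theorem 3.1 does not extend to three variables, even for constant functions. Let
$$J=\bigl(\{000,200,110\}+\{000,002,011\}\bigr)\cup\{222\}.$$
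The two summands are jump systems, and hence so is their sum [2]. The exchange axiom for the remaining pairs at distance at least four follows from
$$222+200=211+211,\qquad 222+110=121+211,\qquad 222+000=110+112$$
and their images under $x_1\leftrightarrow x_3$. Thus $J$ is a constant-parity jump system.

Suppose that $J$ is the domain of some $f_G$. The symmetric difference of factors of degrees $000$ and $222$ contains three paths that can be switched separately. Hence $222=p_1+p_2+p_3$, where $\|p_k\|_1=2$ and both $p_k$ and $222-p_k$ belong to $J$. As $101,020,220,022\notin J$, each $p_k$ is $110$ or $011$. The second components then add up to $3$, a contradiction. The obstruction used here is a failure of strong base orderability; see [9], [12]. ■

**Remark 3.1** The order $N^2$ in Theorem 3.1 cannot be improved. By (F1), every sufficiently small perturbation of $x_1^2+x_2^2$ on $\Omega$ is M-convex. The functions $f_G$ on $\Omega$ for which $G$ has at most $k$ edges lie in countably many subspaces of dimension at most $k$. Some function therefore needs $|\Omega|=(N+1)^2/2$ edges. ■

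**Remark 3.2** Brändén [3] proved that a polynomial with the half-plane property and constant-parity support tropicalizes to an M-concave function. Theorem 3.1 gives the converse in two variables. The polynomial $\sum_Ft^{-w(F)}z^{\deg F}$ tropicalizes to $-f$. It is obtained from $\prod_{uv\in E}(1+t^{-w(uv)}z_uz_v)$ by differentiating once in each inner variable and setting that variable to zero. These operations preserve the half-plane property of the product [3]. ■

## 4 Representation by Pfaffians

Let $\mathcal O$ be a discrete valuation ring with field of fractions $\mathbf F$, valuation $\nu$ and prime element $\pi$. Let $M$ be an alternating matrix over $\mathbf F$, that is, a skew-symmetric matrix with zero diagonal. Given a partition $I_1\cup I_2$ of its index set, define
$$f_M(i,j)=\min\{\nu(\mathrm{Pf}\,M[S])\mid |S\cap I_1|=i,\ |S\cap I_2|=j\},$$
where $M[S]$ is a principal submatrix. The function $S\mapsto-\nu(\mathrm{Pf}\,M[S])$ is a valuated delta-matroid [5]. Hence $f_M$ is M-convex by [14, Remark 2.1] and (F3).

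**Theorem 4.1** *Let $f$ be an integer-valued M-convex function on a finite set $J\subseteq\mathbf Z_+^2$, with $(0,0)\in J$ and $f(0,0)=0$. Then $f=f_M$ for some alternating matrix $M$ over $\mathbf F$.*

(Proof) Take $G$ from Theorem 3.1, and denote its set of inner vertices by $U$. Split terminal $k$ into a set $I_k$ of leaves, one for each incident edge. Let $B$ be an alternating matrix on $U\cup I_1\cup I_2$ with entries $\pm\pi^{w(e)}$ at the edges and zeros elsewhere.

For $S\subseteq I_1\cup I_2$, the Pfaffian of $B[U\cup S]$ is a signed sum of the terms $\pi^{w(F)}$, taken over the factors whose terminal edges correspond to $S$. Its valuation is at least $f(|S\cap I_1|,|S\cap I_2|)$. Equality holds when $S$ comes from a rigid minimizer, since the sum then has a single term.

In particular $\nu(\mathrm{Pf}\,B[U])=0$. The Schur complement $M$ of $B[U]$ in $B$ is alternating and satisfies
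$$\mathrm{Pf}\,B[U\cup S]=\pm\mathrm{Pf}\,B[U]\cdot\mathrm{Pf}\,M[S].$$
Hence $f_M=f$. ■

We also need an invariance property. Suppose that $M$ is the Gram matrix, with respect to an alternating form, of two families of vectors indexed by $I_1$ and $I_2$. The Pfaffian of a Gram matrix is multilinear and alternating in the vectors. Therefore:

**(F4)** The function $f_M$ depends only on the form and on the two $\mathcal O$-modules generated by the families.

## 5 Boundary Values

Consider the constant-parity jump system
$$T_n=\{(i,j)\in\mathbf Z_+^2\mid i+j\le2n,\ i+j\text{ is even}\},$$
which is the $n$-fold sum of $T_1$. An M-convex function on $T_n$ restricts to a convex sequence on each of the three sides.

A *partition of length $m$* is a sequence of integers $\lambda_1\ge\dots\ge\lambda_m\ge0$. We write $|\lambda|$ for its sum, $\lambda[k]$ for the sum of its $k$ smallest terms, and $\lambda\cup\lambda$ for the sequence in which every term is repeated twice. We say that $f:T_n\to\mathbf R$ has *boundary* $(\alpha,\beta,\gamma)$ if
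$$\begin{aligned}
&f(2k,0)=\alpha[k],\qquad f(0,2k)=\beta[k] &&(0\le k\le n),\\
&f(2n-k,k)=|\alpha|+\gamma[k] &&(0\le k\le2n).
\end{aligned}$$

The *type* of a nonsingular matrix over $\mathbf F$ is the nonincreasing sequence of exponents in its Smith normal form. The matrix has entries in $\mathcal O$ if and only if its type is nonnegative. A nonsingular alternating matrix is congruent over $\mathcal O$ to a direct sum of $2\times2$ alternating matrices, so its type has the form $\alpha\cup\alpha$.

**Theorem 5.1** *Let $\alpha,\beta,\gamma$ be partitions of lengths $n,n,2n$, and let $\mathcal O$ be any discrete valuation ring. The following are equivalent.*

*(a) Some M-convex function on $T_n$ has boundary $(\alpha,\beta,\gamma)$.*

*(b) Some integer-valued M-convex function on $T_n$ has boundary $(\alpha,\beta,\gamma)$.*

*(c) There are $2n\times2n$ matrices $A$ and $P$ over $\mathcal O$, with $A$ alternating, such that $A$, $P$, $P^\top AP$ have types $\alpha\cup\alpha$, $\gamma$, $\beta\cup\beta$, respectively.*

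*(d) The Schur function $s_{\beta\cup\beta}$ occurs in $s_\gamma^2\,s_{\alpha\cup\alpha}$.*

The proof uses three auxiliary results. The first is modeled on the construction of hives from lattices [7].

**Lemma 5.2** *Let $A$ and $P$ be nonsingular $2n\times2n$ matrices over $\mathbf F$, with $A$ alternating. Let $A$, $P$, $P^\top AP$ have types $\alpha\cup\alpha$, $\gamma$, $\beta\cup\beta$, where negative terms are allowed. Put $M=(I\ \ P)^\top A\,(I\ \ P)$, with its indices divided into the first and the last $2n$. Then $f_M$ has domain $T_n$ and boundary $(\alpha,\beta,\gamma)$.*

(Proof) The domain is contained in $T_n$, because $M$ has rank $2n$. The values at $(2k,0)$ and $(0,2k)$ follow from (F4) and the normal form of an alternating matrix. A principal Pfaffian of $M$ with $2n-k$ indices in $I_1$ and $k$ in $I_2$ is $\pm\mathrm{Pf}\,A$ times a $k\times k$ minor of $P$, and every such minor occurs. This gives the third side.

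For an interior point $(i,j)$ of $T_n$, (R) gives
$$f(i,j)\le f(i+2,j)+f(i-1,j-1)-f(i+1,j-1). \tag{5.1}$$
Induction over the rows from the bottom, and within each row from the right, shows that $f=f_M$ is finite on $T_n$. ■

A *cell* of a piecewise linear convex function on a convex polygon is a maximal region on which the function is affine. We call the function *root-convex* if all sides of its cells are parallel to roots. Let $\Delta_n$ be the convex hull of $T_n$.

**Lemma 5.3**

*(1) The convex envelope $\bar f$ of an M-convex function $f$ on $T_n$ is root-convex, and its cells have their corners in $T_n$. It agrees with $f$ at the boundary points of $T_n$.*

*(2) The restriction to $T_n$ of a root-convex function $\varphi$ on $\Delta_n$ is M-convex.*

(Proof) (1) By (F2), each side of a cell is the convex hull of a constant-parity jump system contained in a line. By the exchange axiom this line is parallel to a root. The last statement holds because $f$ is convex along the sides.

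(2) We use (F1). Two points at distance four differ either by twice a root or by $r+r'$ as in (R). In the first case convexity suffices.

In the second case, every vector $p$ perpendicular to a root satisfies $\langle p,r\rangle\langle p,r'\rangle\ge0$. Applied to the sides of $\Delta_n$, this shows that the whole rhombus lies in $\Delta_n$. Applied to the jumps of the gradient of $\varphi$, it shows that the derivative of $\varphi$ in direction $r$ is nondecreasing along almost every line of direction $r'$. Integration gives (R). ■

**Theorem 5.4** *Let $\alpha,\beta,\gamma$ be partitions satisfying (a), and fix an ordering of $T_n$. Among the M-convex functions on $T_n$ with this boundary there is a lexicographically smallest one. It is integer-valued and extensible to a convex function.*

(Proof) See Section 6.2. ■

(Proof of Theorem 5.1) Theorem 5.4 gives (a) $\Rightarrow$ (b), and Lemma 5.2 gives (c) $\Rightarrow$ (a).

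(b) $\Rightarrow$ (c): Write $f=f_M$ by Theorem 4.1. The rank of an alternating matrix is the largest order of a nonsingular principal submatrix, so $M$ has rank $2n$. It is therefore the Gram matrix of two families of vectors in a symplectic space of dimension $2n$. Both families span this space, since $f(2n,0)$ and $f(0,2n)$ are finite.

By (F4) we may replace each family by a basis of the $\mathcal O$-module that it generates. Then $M$ has the form in Lemma 5.2, and that lemma identifies the three types. As they are nonnegative, $A$ and $P$ have entries in $\mathcal O$.

For the remaining implications we use the theorem of Green and Klein [10], [6, Section 2]. It states that partitions $\lambda,\mu,\rho$ of length $m$ are the types of $m\times m$ matrices $X,Y,XY$ over $\mathcal O$ if and only if $s_\rho$ occurs in $s_\lambda s_\mu$. Applying it twice, we see that (d) is equivalent to the existence of matrices $Q,X,P$ of types $\gamma,\alpha\cup\alpha,\gamma$ with $QXP$ of type $\beta\cup\beta$. This proves (c) $\Rightarrow$ (d).

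(d) $\Rightarrow$ (a): Given such $Q,X,P$, put
$$\tilde A=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad \tilde P=\begin{pmatrix}Q^\top&0\\0&P\end{pmatrix}.$$
The upper right block of $\tilde P^\top\tilde A\tilde P$ is $QXP$. By Lemma 5.2 there is an M-convex function $g$ on $T_{2n}$ with boundary $(\alpha\cup\alpha,\beta\cup\beta,\gamma\cup\gamma)$. By Lemma 5.3, the function $f(x)=\frac12\bar g(2x)$ is M-convex on $T_n$ and has boundary $(\alpha,\beta,\gamma)$. ■

**Remark 5.1** Condition (d) is described by Horn's inequalities for a sum of three Hermitian matrices [6], [11]. By Theorem 3.1, these inequalities also characterize the boundaries of the functions $f_G$ with integer weights, domain $T_n$ and $f_G(0,0)=0$. The equivalence of (c) and (d) is analogous to the theorem of O'Shea and Sjamaar [15] on moment polytopes under an involution. ■

**Remark 5.2** Shen and Van Peski [16] define coefficients by the Hall–Littlewood expansion
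$$P_\gamma(x_1,tx_1,\dots,x_n,tx_n;t)\,P_\alpha(x;t^2)=\sum_\beta c^{\mathrm{alt},\beta}_{\gamma,\alpha}(t)\,P_\beta(x;t^2).$$
Take a $p$-adic field with residue field of order $q$, a matrix $P$ of type $\gamma$, and an invariantly distributed alternating matrix $A$ of type $\alpha\cup\alpha$. Their Theorem 1.4 shows that $c^{\mathrm{alt},\beta}_{\gamma,\alpha}(1/q)$ is a positive multiple of the probability that $P^\top AP$ has type $\beta\cup\beta$. The type is locally constant, so this coefficient is positive exactly when (d) holds. This settles the nonvanishing of the coefficients at $t=1/q$, a part of the question in [16, Remark 1.3]. ■

## 6 Proofs

### 6.1 Proof for the Pinwheel Inequality

We prove Lemma 3.2. Assume that $c_1$ is odd, and translate $c$ to the origin. Sites now have even sum, and points of odd sum are called vertices. A vertex is *black* if its first coordinate is odd and *white* otherwise.

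Every block contains one vertex of each color. In a pinwheel block, call the vertex closer to the origin *near* and the other one *far*. The near vertices are black in $Q_1\cup Q_3$ and white in $Q_2\cup Q_4$.

Up to quarter turns, every block is $\{a,a+1\}\times\{b,b+1\}$ with $a,b\ge0$. If $a\ge1$, it is contained in $Q_1$. If $a=0$, it joins a near vertex of $Q_1$ to a near vertex of $Q_2$.

Claim 1: $F_c$ is rigid.

Another factor with the same boundary tiles would give an alternating cycle. Orient it so that its edges outside $F_c$ go from black to white. Between quadrants it can pass only from $Q_1\cup Q_3$ to $Q_2\cup Q_4$, so it stays in one quadrant. By symmetry let this be $Q_1$.

From a black vertex $z$ the cycle goes to a diagonal neighbor $z'\ne z+(1,1)$, and then to $z'-(1,1)$. The coordinate sum thus decreases from each black vertex to the next, which is impossible. This proves Claim 1.

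We turn to the inequality. Adding an affine function to $g$ changes both sides equally, by (3.1). So does adding a constant on the class not containing $c$. Both operations preserve (R). We may therefore assume
$$g(0)=0,\qquad g(\pm(1,1))=a,\qquad g(\pm(1,-1))=b,\qquad \min(a,b)=0.$$
Then $\kappa_g(0)=0$, and we have to show that $\mathrm{cost}_g(F)\ge\mathrm{cost}_g(F_c)$.

For a long root $r=r'+r''$, (R) gives $g(r)\ge g(r'')-g(-r')$, and likewise with $r'$ and $r''$ interchanged. Hence $g(r)\ge|a-b|=\max(a,b)$. Thus
$$g(0)\le g(r')\le g(r)\qquad\text{for all short roots }r'\text{ and long roots }r. \tag{6.1}$$
Conditions (R) and (6.1) are invariant under quarter turns.

Put $\mu_k=g(0,k+2)-g(0,k)$ for even $k$, and $\mu_k=g(1,k+2)-g(1,k)$ for odd $k$. By (R) the sequence $\mu_k$ is nondecreasing, and $\mu_0\ge0$ by (6.1). Again by (R) and (6.1), for even $t\ge0$ we have
$$g(-1,t+1)\ge g(0,t),\qquad g(2,t)\ge g(1,t-1). \tag{6.2}$$

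For a vertex $z$, let $q(z)$ be the smaller of the values of $g$ at the two sites of its pinwheel block if $z$ is near, and the larger if $z$ is far. By (6.2) and $\mu_k\ge0$ for $k\ge0$, we obtain for even $t$
$$q(0,t+1)=\min[g(-1,t+1),g(0,t+2)]\ge g(0,t)\qquad(t\ge0), \tag{6.3}$$
$$q(1,t)=\min[g(2,t),g(1,t+1)]\ge g(1,t-1)\qquad(t\ge2). \tag{6.4}$$
The formula for $q(1,t)$ is also valid for $t=0$. For a block or a tile $\tau$, write $q(\tau)$ for the sum of $q$ over its vertices and $g(\tau)$ for the sum of $g$ over its sites.

Claim 2: $q(\tau)\ge g(\tau)$ for every block $\tau$, with equality for pinwheel blocks.

The equality is clear. For the inequality there are three cases up to quarter turns.

(i) Let $\tau\subseteq Q_1$ have black vertex $z$ and white vertex $z'$. Choose $k\in\{1,2\}$ with $q(z)=g(z+e_k)$. Since $q(z')\ge g(z'-e_k)$, it suffices to show that
$$g(z+e_k)+g(z'-e_k)\ge g(\tau).$$
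This is an equality if $z'_k=z_k+1$, and it is an instance of (R) if $z'_k=z_k-1$.

(ii) Let $\tau$ have vertices $(1,t)$ and $(0,t+1)$, with $t\ge0$ even. Then $g(\tau)=g(0,t)+g(1,t+1)$. If $q(1,t)=g(1,t+1)$, use (6.3). Otherwise $q(1,t)=g(2,t)$. Now $g(2,t)+g(-1,t+1)\ge g(\tau)$ by (R), and
$$g(2,t)+g(0,t+2)\ge g(1,t-1)+g(0,t)+\mu_{t-1}=g(\tau)$$
by (6.2) and $\mu_t\ge\mu_{t-1}$.

(iii) Let $\tau$ have vertices $(1,t)$ and $(0,t-1)$, with $t\ge2$ even. Then $g(\tau)=g(0,t)+g(1,t-1)$. If $q(0,t-1)=g(0,t)$, use (6.4). Otherwise $q(0,t-1)=g(-1,t-1)$. Now $g(2,t)+g(-1,t-1)\ge g(\tau)$ by (R), and
$$g(1,t+1)+g(-1,t-1)\ge g(1,t-1)+\mu_{t-2}+g(0,t-2)=g(\tau)$$
by (6.2) and $\mu_{t-1}\ge\mu_{t-2}$. This proves Claim 2.

It remains to consider the boundary tiles. In the present coordinates the square is $[a_1,b_1]\times[a_2,b_2]$, where $a_1<0<b_2$ are odd and $a_2\le0\le b_1$ are even.

The boundary tiles outside $F_c$ are those on the top or the bottom whose vertex has $z_1>0$, and those on the left or the right whose vertex has $z_2>0$. Such a tile lies in a pinwheel block and contains its far vertex, with two exceptions. If $b_1=0$, the tiles on the right are $\{(0,t),(0,t+1)\}$ with $t\ge0$ even. If $a_2=0$, those on the bottom are $\{(t,0),(t+1,0)\}$ with $t\ge0$ even. In all cases $q(\tau)\ge g(\tau)$, by the definition of $q$ or by (6.3) and its quarter turn.

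A boundary tile $\tau\in F_c$ consists of the near vertex $z$ and one site of a pinwheel block, so $q(z)\le g(\tau)$. Raise $q(z)$ to $g(\tau)$ for each such tile. Then $q(\tau)\ge g(\tau)$ for all tiles, with equality for those in $F_c$. Therefore
$$\sum_{\tau\in F}g(\tau)\le\sum_{z\in U}q(z)=\sum_{\tau\in F_c}g(\tau).$$
This is the inequality $\mathrm{cost}_g(F)\ge\mathrm{cost}_g(F_c)$, and Lemma 3.2 is proved.

### 6.2 Proof for Integrality

We prove Theorem 5.4. The argument adapts the idea of Knutson and Tao [11] that an extremal honeycomb has no cycle; see also [8].

The M-convex functions with the given boundary form a closed set. For an interior point $(i,j)$ we have (5.1) and, again by (R),
$$f(i,j)\ge f(i+2,j)+f(i+1,j-1)-f(i+3,j-1).$$
The induction used in Lemma 5.2 shows that the set is bounded. Hence a lexicographic minimizer $f$ exists.

By Lemma 5.3, the restriction of $\bar f$ to $T_n$ is M-convex with the same boundary. It is at most $f$, and so equals $f$. From now on we write $f$ for $\bar f$. Any two cells of $f$ that meet do so in a common side or corner.

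Call a continuous function $h$ on $\Delta_n$ a *perturbation* if it vanishes on the boundary and is root-convex on each cell of $f$. Since $f$ is strictly convex across the interior sides of its cells, $f+\varepsilon h$ is root-convex for small $\varepsilon>0$. By Lemma 5.3 and the choice of $f$, the restriction of every perturbation to $T_n$ is lexicographically nonnegative.

Claim 1: No cell is a rectangle with sides parallel to the axes.

On such a cell, let $h$ be minus the distance to the boundary of the cell, and put $h=0$ elsewhere. This is a perturbation. It is nonpositive, and it is negative at a point of $T_n$ diagonally adjacent to a corner. This is a contradiction.

Divide the sides of the cells into *unit edges*, which join consecutive points of $T_n$. Traversed counterclockwise, the unit edges of a cell are roots with sum zero. Partition them into minimal subsets with sum zero, called *groups*.

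Claim 2: Up to reflections and quarter turns, every group is one of
$$\{r,-r\},\qquad \{(1,1),(1,-1),(-2,0)\},\qquad \{(1,1),(1,1),(-2,0),(0,-2)\}.$$

Suppose that a group has no opposite pair. It must contain a short root. If it contains two nonparallel short roots, we may take them to be $(1,1)$ and $(1,-1)$, and then it also contains $(-2,0)$. Otherwise we may assume that all its short roots equal $(1,1)$. Their number is then even, and both $(-2,0)$ and $(0,-2)$ occur. The claim follows by minimality.

Claim 3: The increment of $f$ along every unit edge is an integer.

Form a multigraph whose nodes are the groups of all cells. Each interior unit edge joins the two groups that contain it, one in each adjacent cell. The increments of $f$ in a group have sum zero, because $f$ is affine on the cell. Those on the boundary of $\Delta_n$ are integers. If the claim fails, the unit edges with nonintegral increments therefore contain a cycle of this multigraph.

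A unit circulation on this cycle gives a nonzero function $\theta$ on oriented unit edges. It changes sign with the orientation, vanishes on the boundary of $\Delta_n$, and has sum zero on every group. In particular it has sum zero around each cell. Hence $\theta$ is the increment of a function $\eta$ on the end points of the unit edges, with $\eta=0$ on the boundary of $\Delta_n$.

We construct a perturbation $h^\theta$. By Claim 2, the roots of a group bound a segment or a triangle. On this segment or triangle there is a convex function with the following property: its counterclockwise increments along each side are the values of $\theta$ on the group's edges of that direction, in nondecreasing order. For the first two kinds of groups the function is affine. For the third kind it is affine on each of the two halves cut out by the altitude to the hypotenuse. This altitude is a short root.

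A cell $\Phi$ is a translate of the Minkowski sum of the segments and triangles of its groups. Let $h_\Phi$ be the infimal convolution of their functions, translated to $\Phi$. It is root-convex, since every bounded edge of a sum of epigraphs is parallel to a bounded edge of a summand. Along each side of $\Phi$, its increments are the values of $\theta$ on that side, in nondecreasing order. We can thus add a constant so that $h_\Phi=\eta$ at all corners of $\Phi$.

For the cell on the other side of an interior side, both the direction and the signs are reversed, which yields the same convex function on that side. The functions $h_\Phi$ therefore combine into a perturbation $h^\theta$. It is not identically zero on $T_n$, because it has a nonzero increment on every side on which $\theta$ is not identically zero.

The same construction with $-\theta$ and $-\eta$ gives a perturbation $h^{-\theta}$. The sum $h^\theta+h^{-\theta}$ is convex on each cell and vanishes at its corners, so it is nonpositive. On the other hand, both summands are lexicographically nonnegative on $T_n$ and the first is nonzero there. Their sum is then positive at some point. This contradiction proves Claim 3.

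By Claim 3 and $f(0,0)=0$, the function $f$ is integral at the corners of all cells. By Claim 1, each cell has two nonparallel unit edges of which at least one is a short root. Two such roots generate the lattice of points of even sum. Since $f$ is affine on the cell and has integer increments along both, it is integral at every point of $T_n$ in the cell. This proves Theorem 5.4.
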